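# Tight Bounds for Differentially Private Sketches with Secret Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples and sketches of different datasets are *coordinated* when they are built from one random seed, so that any subcollection can be merged later. With a secret seed, any single merged statistic can be released as accurately as by a trusted curator. We determine what a secret seed achieves when arbitrary subsets of $t$ datasets over $n$ keys may be merged. We assume only that the estimate for a subset is a function of the seed and of the datasets in that subset.

The answer is governed by polynomial approximation. Under key-level differential privacy, a statistic of approximate degree $d$ needs $n\approx t^{d/2}$ keys. Under element-level privacy, we characterize the requirement for every bounded function of frequency, and a public coordinated sample with additive noise matches it. Nontrivial estimates of all union sizes need $2^{\Theta(\sqrt t)}$ keys at key level and $2^{\Theta(t^{1/3})}$ keys at element level, whereas a curator needs $O(t^2)$.

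The lower bounds come from efficient attacks, so they also apply to cryptographic schemes. At key level, $O(n^2)$ non-adaptive union queries on $O(\log^2 n)$ datasets break every accurate scheme.

## 1 Introduction

Coordinated samples let us summarize datasets separately and decide later which ones to analyze together. A service may keep one sketch for each day, region, or advertising campaign. An analyst then selects some sketches and estimates the number of distinct keys in their union, the number of keys seen at least three times, or the similarity of two datasets.

Cohen, Geri, Sarlós, and Stemmer [CGSS] showed how to sanitize one weighted sample. Their analysis benefits from the secrecy of the sampling randomness. They proposed composable private sketches, and coordinated samples in particular, as the next step. We study that question for all possible ways of sharing secret randomness.

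There are $t$ datasets over the keys $[n]$, and $w_x^{(j)}$ is the frequency of key $x$ in dataset $j$. A query names a set $S\subseteq[t]$ and asks for a statistic such as

$$F_S=\frac1n\sum_{x} g\Big(\sum_{j\in S}w_x^{(j)}\Big),\qquad g:\{0,1,2,\dots\}\to[0,1]. \tag{1}$$

The choice $g(w)=\min\{w,1\}$ gives the normalized size of the union. We call a scheme *coordinated* if its answer to $S$ depends only on the datasets in $S$ and on a secret seed.

**Informal Problem 1.1.** How large must $n$ be for a coordinated scheme to answer every query accurately while its answers are jointly differentially private?

There is reason to hope for a small value. A curator who sees all the data can answer all union queries with $n=O(t^2)$ [BLR]. Parties who share a secret seed can encode their inputs so that the encodings reveal one chosen function and nothing else [FKN]. They can therefore emulate the curator on any one query. For the same reason, lower bounds for independently sanitized sketches do not apply here.

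We show that the hope fails, and we find the correct bounds.

### 1.1 Our Contributions

The table gives the number of keys needed for union sizes. Here $\varepsilon$ is constant, the error is a constant $\alpha<1/2$, and $\delta$ is a sufficiently small inverse polynomial in $n$ and $t$. Factors of $\log(1/\delta)$ are omitted. Error $1/2$ is trivial.

| Queries | Privacy | Curator [HR, BLR] | Coordinated schemes |
|---|---|---|---|
| Unions of two datasets, $\alpha<1/4$ | key | $\tilde O(\sqrt t)$ | $\Theta(t)$ |
| Unions of $k\le t/4$ datasets | key | $\tilde O(k\sqrt t)$ | $(t/k)^{\Theta(\sqrt k)}$ |
| All unions | key | $O(t^2)$ | $2^{\Theta(\sqrt t)}$ |
| All unions | element | $O(t^2)$ | $2^{\Theta(t^{1/3})}$ |

**Generality.** The lower bounds allow seeds and sketches of any size, and estimators that are biased and nonlinear. They hold even if the sketches stay hidden and only the estimates are released.

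**The exact exponent at key level.** For every fixed statistic of $k$ datasets with bounded frequencies, the exponent of $t$ is half the approximate degree (Section 4). Union queries are equivalent to marginal queries. Hence the $t^{O(\sqrt k)}$ algorithm of [TUV] is essentially optimal among all mechanisms that answer a marginal from the columns it names.

**A characterization at element level.** For every $g$, the logarithm of the required $n$ is a *window degree* of $g$, up to constant factors and an arbitrarily small constant change in accuracy (Section 5). Secrecy gains at most a constant factor in the number of merges and a polynomial in the number of keys.

**Efficient attacks.** The proofs use privacy only against simple tests with polynomially many non-adaptive queries. Encrypting the sketches, or merging them by secure computation, does not avoid the bounds.

## 2 Related Work

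A single cardinality sketch with a secret hash is differentially private under mild conditions [SST, DTT]. Hehir, Ting, and Cormode [HTC] note that reusing the hash voids these guarantees. They and [PS] instead construct mergeable sketches with a public hash, whose accuracy decays exponentially with the number of merges. Desfontaines, Lochbihler, and Basin [DLB] rule out privacy for cardinality sketches that merge without loss. These results leave room for other uses of a shared secret.

The closest lower bounds concern different restrictions. Dwork, Naor, and Vadhan [DNV] show that stateless mechanisms cannot answer more than about $n^2$ counting queries; see [CDK+] for a recent extension. A stateless mechanism sees all the data but uses fresh coins for each query. Our schemes share unlimited coins but see only the queried datasets.

Edmonds, Nikolov, and Ullman [ENU] prove the bound $(t/k)^{\Omega(\sqrt k)}$ for marginals in the non-interactive local model, where each key randomizes its own data. Related bounds hold for data-independent noise [ENU] and unbiased mechanisms [NT]. Ullman [Ull] obtains a quadratic barrier for efficient mechanisms from one-way functions. Our bounds need no computational assumption.

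Our key-level proof combines the tracing viewpoint of [BUV] with Sherstov's pattern matrices [She]. Restricting what a mechanism sees is in the spirit of the "natural" mechanisms of [HU]. At element level, we estimate Fourier weights from pairs of queries as in [KM], and we prove a discrete form of Whitney's theorem [Whi].

The upper bounds use known ideas: polynomial approximation of queries [TUV, ENU], and choosing a local polynomial from an independent observation [WY]. The exponent $1/3$ also arises in noisy population recovery [DOS, PSW], where the noise is independent across coordinates. Our main contribution is the lower bounds, which allow arbitrary secret correlations.

## 3 Preliminaries

### 3.1 Coordinated Schemes

An input $\boldsymbol w$ is an $n\times t$ table of nonnegative integers. Its columns are the datasets, and $w_x$ is the *row* of key $x$. We write $\boldsymbol w|_S$ and $w_x|_S$ for restrictions to the columns in $S$, in increasing order. Generalizing (1), we consider statistics

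$$F_S=\frac1n\sum_x f(w_x|_S),$$

where $f$ takes values in $[0,1]$.

**Definition 3.1.** A *coordinated scheme* consists of a random seed $r$, independent of the input, and a function $A_S$ for each allowed query $S$. Its answer is $a(S)=A_S(\boldsymbol w|_S,r)\in[0,1]$. It is *$\alpha$-accurate* if $\mathbb E|a(S)-F_S|\le\alpha$ for every input and every allowed $S$.

The seed includes all hash functions, cryptographic keys, and private coins. Any method that sketches each dataset separately and estimates $F_S$ from the sketches in $S$ is a coordinated scheme. We always clip estimates to $[0,1]$. Throughout, $\alpha,\gamma\in(0,1)$, and statements that involve $\alpha-\gamma$ assume $\gamma\le\alpha$.

### 3.2 Differential Privacy

Two inputs are *key-level* neighbors if they differ in one row. They are *element-level* neighbors, as in [CGSS], if they differ by one in a single entry. A scheme is $(\varepsilon,\delta)$-private [DMNS] if every randomized test of its answers satisfies

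$$\Pr[\text{accept}\mid\boldsymbol w]\le e^\varepsilon\Pr[\text{accept}\mid\boldsymbol w']+\delta$$

for all neighbors $\boldsymbol w,\boldsymbol w'$.

The scheme is *private against $Q$ queries* if this is required only of tests that read at most $Q$ answers, chosen non-adaptively. Ordinary privacy is the case $Q=\infty$. For statistics (1), and for each fixed $f$, our tests use $Q\cdot\mathrm{poly}(t)$ arithmetic operations.

We use the Gaussian mechanism [DR]. For $\varepsilon\le1$ and $0<\delta\le1/2$, a vector of $\ell_2$-sensitivity $\Delta$ becomes $(\varepsilon,\delta)$-private after adding independent Gaussians of standard deviation $O(\Delta\sqrt{\log(1/\delta)}/\varepsilon)$.

### 3.3 Polynomial Approximation

For $f:\{0,\dots,q-1\}^k\to[0,1]$, let $\mathrm{err}_d(f)$ be the uniform distance from $f$ to the sums of functions that each depend on at most $d$ coordinates. For a function of frequency $g$, let $\deg_\alpha(g,k)$ be the least degree of a polynomial within $\alpha$ of $g$ on $\{0,\dots,k\}$.

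We use two known facts.

- **Linear programming duality.** Let $U$ be a linear space of functions on a finite set that contains the constants, and let $f$ have uniform distance $\theta>0$ from $U$. Then some distributions $\mu_0,\mu_1$ give equal expectations to every member of $U$ and satisfy $\mathbb E_{\mu_1}f-\mathbb E_{\mu_0}f=2\theta$.
- **Paturi's theorem [Pat].** For fixed $\alpha\in(0,1/2)$ and $1\le\tau\le k$, the threshold $g_\tau(w)=\mathbf 1[w\ge\tau]$ has $\deg_\alpha(g_\tau,k)=\Theta\big(\sqrt{k\min\{\tau,k-\tau+1\}}\big)$.

Write $\Delta_bH(w)=H(w+b)-H(w)$. The next two lemmas are proved in Appendix A.

**Lemma 3.2.** Let $W\ge1$. If $P$ has degree at most $d\le W$ and $|P|\le2$ on $\{0,\dots,W\}$, then $P(y)=\sum_{j\le d}c_j(y/W)^j$ with $\sum_j|c_j|\le2e^{6d}$.

### 3.4 The Influence of One Key

Fix distributions $\nu_0,\nu_1$ on rows. For an arbitrary row $z$, form a random input as follows. Choose $J\in[n]$ uniformly and give key $J$ the row $z$. Independently draw the earlier rows from $\nu_1$ and the later rows from $\nu_0$.

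Let $a[z]$ be the random collection of answers on this input. By averaging, the map $z\mapsto a[z]$ inherits the privacy guarantee of the scheme.

**Lemma 3.3.** For a coordinated scheme, $\mathbb E\,a[z](S)=h_S(z|_S)$ for some function $h_S$. If the scheme is $\alpha$-accurate and $\mathbb E_{\nu_1}f(z|_S)-\mathbb E_{\nu_0}f(z|_S)\ge2(\alpha+\gamma)$, then

$$\mathbb E_{\nu_1}h_S(z|_S)-\mathbb E_{\nu_0}h_S(z|_S)\ge 2\gamma/n .$$

Both attacks plant a row that carries a random signature but looks ordinary within each single query. Accuracy forces the answers to respond to this row, and together they expose the signature.

## 4 Key-Level Privacy

In this section frequencies lie in $\{0,\dots,q-1\}$ and the queries are the $k$-subsets of $[t]$. Proofs are in Appendix B.

**Theorem 4.1.** Let $m=\lfloor t/(kq)\rfloor\ge1$ and $d\ge1$, and suppose $\mathrm{err}_{d-1}(f)\ge\alpha+\gamma$. Every $\alpha$-accurate coordinated scheme that is key-level $(\varepsilon,\delta)$-private against $Q$ queries satisfies

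$$\frac\gamma n\ \le\ \sinh(\varepsilon)\sqrt{m^{-d}+\frac1Q}\ +\ 2\delta .$$

Each term corresponds to a simple scheme: noisy $d$-way marginals, independent noise for each query, and a secret coordinated sample with no noise. One of these three is always nearly optimal.

**Theorem 4.2.** Fix $f$, $d\ge1$, and $\alpha$ with $\mathrm{err}_d(f)<\alpha<\mathrm{err}_{d-1}(f)$. Let $t\ge kq$, $0<\varepsilon\le1$, and $0<\delta\le1/2$, and put

$$n^*=\min\Big\{\frac{t^{d/2}}\varepsilon,\ \frac{\sqrt Q}\varepsilon,\ \frac1\delta\Big\}.$$

An $\alpha$-accurate coordinated scheme that is key-level $(\varepsilon,\delta)$-private against $Q$ queries requires $\Omega(n^*)$ keys. One exists with $O(n^*\sqrt{\log(1/\delta)})$ keys.

For functions of frequency we can also let $k$ grow.

**Theorem 4.3.** Consider statistics (1) on datasets that are sets ($q=2$), under key-level $(\varepsilon,\delta)$-privacy with $0<\varepsilon\le1$.

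1. If $t\ge2k$, $d=\deg_{\alpha+\gamma}(g,k)\ge1$, and $\delta\le\gamma/(4n)$, then $\alpha$-accuracy requires $n\ge\frac{\gamma}{4\varepsilon}\lfloor t/(2k)\rfloor^{d/2}$.
2. If $d=\deg_{\alpha-\gamma}(g,k)$ and $0<\delta\le1/2$, then $n=O\big(e^{7d}(t/k)^{d/2}\sqrt{\log(1/\delta)}/(\varepsilon\gamma)\big)$ keys suffice for all queries with $|S|\le k$.

Unions have approximate degree $\Theta(\sqrt k)$, and the union of two sets has $\mathrm{err}_1=1/4$ and $\mathrm{err}_2=0$. This gives the first three rows of the table. For the third row, take $k=\lfloor t/4\rfloor$ in the lower bound and $k=t$ in the upper bound.

Taking $k=\lfloor t/4\rfloor$ and $\gamma=(1/2-\alpha)/2$ in Theorem 4.1 gives the quadratic attack.

**Corollary 4.4.** For every $\varepsilon>0$ and $\alpha<1/2$ there is a constant $C$ with the following property. For $n\ge2$ and $t\ge C\log^2n$, no coordinated scheme is both $\alpha$-accurate for all unions and key-level $(\varepsilon,1/(Cn))$-private against $Cn^2$ queries.

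## 5 Element-Level Privacy

We now allow arbitrary frequencies and consider statistics (1) for all queries with $|S|\le k$.

**Definition 5.1.** For real $k>0$, the *window degree* $D_\alpha(g,k)$ is the least integer $d\ge1$ with the following property. On every window $\{u,\dots,u+\lfloor\sqrt{kd}\rfloor\}$ with integer $u\ge0$, the function $g$ is within $\alpha$ of some polynomial of degree at most $d$.

The window degree is non-decreasing in $k$. By interpolation, it is at most $\lceil k\rceil$.

**Theorem 5.2.** Fix $\varepsilon>0$ and $\gamma,\beta\in(0,1)$. There are $c,C>0$ such that the following hold for every $g$, every $\alpha$, and all $t\ge k\ge1$.

1. Every $\alpha$-accurate, element-level $(\varepsilon,\delta)$-private coordinated scheme has
$$n\ \ge\ c\cdot\min\big\{2^{D_{\alpha+\gamma}(g,\,ck)},\ (k\delta)^{-(1-\beta)}\big\}.$$
For $\delta>0$, privacy against $2\lceil\delta^{-4}\rceil$ queries is enough for this conclusion.
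2. Let $d=D_{\alpha-\gamma}(g,Ck)$. For every $n\ge n_0=\lceil e^{Cd}\rceil$, Algorithm 1 is $\alpha$-accurate, and its sketches are jointly element-level $(\varepsilon,0)$-private.

In the algorithm, $W=\lfloor\sqrt{Ckd}\rfloor$, and $P_u$ is a polynomial of degree at most $d$ within $\alpha-\gamma$ of $g$ on $\{u,\dots,u+W\}$. The integer noise $\xi$ has $\Pr[\xi=j]\propto e^{-\varepsilon|j|/2}$. The operator that removes its effect in expectation is

$$(\mathsf UP)(y)=P(y)-\chi\big(P(y+1)-2P(y)+P(y-1)\big),\qquad \chi=\frac{e^{-\varepsilon/2}}{(1-e^{-\varepsilon/2})^2}.$$

> **Algorithm 1: Composable private sample**
>
> *Sample.* Publish a uniformly random set of $n_0$ keys from $[n]$.
>
> *Sketch.* For each sampled key, a dataset releases two copies of its frequency, each with independent noise $\xi$.
>
> *Merge.* Add the sketches in $S$. Each sampled key now has two noisy totals $Y,Y'$.
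>
> *Estimate.* If $d<k$, set $u=\max\{0,\lfloor Y-W/2\rfloor\}$ and $X=(\mathsf U^{|S|}P_u)(Y')$. If $d\ge k$, set $X=(\mathsf U^{|S|}g)(Y')$, with $g=0$ on negative integers. Return the average of $X$ over the sample.

The two parts are proved in Appendices C and D. The difficulty in the lower bound is that the planted row has many elements, so deleting the whole row costs too much privacy. We hide each element at a random location and handle the elements one at a time. Bessel's inequality shows that the answers depend little on a typical location. Privacy shows that the true location behaves like a typical one. A potential argument then makes all order-$d$ differences of a key's influence exponentially small, so the influence is nearly a polynomial.

**Corollary 5.3 (Secrecy gains little).** Take $\beta=1/2$ and $\delta<c^2/(kn^2)$. Suppose an element-level $(\varepsilon,\delta)$-private coordinated scheme is $\alpha$-accurate for $k$ merges with $n$ keys. Then Algorithm 1 is $(\alpha+2\gamma)$-accurate for $\lfloor ck/C\rfloor$ merges with $(n/c)^{O(1)}$ keys.

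Indeed, part 1 gives $D_{\alpha+\gamma}(g,ck)\le\log_2(n/c)$, and part 2 applies.

**Corollary 5.4 (Counting frequent keys).** Fix $\varepsilon>0$ and $\alpha<1/2$, and let $\delta=o(1/(kn^2))$. The number of keys needed to estimate the fraction with merged frequency at least $\tau$ is

$$\exp\Big(\Theta\big(\min\{k^{1/3}\tau^{2/3},\ k\}\big)\Big).$$

By Paturi's theorem, the worst window of length $W$ needs degree $\Theta(\min\{\sqrt{W\tau},W\})$. Substituting $W=\lfloor\sqrt{kd}\rfloor$ and solving for $d$ gives the claim. The case $\tau=1$, $k=t$ is the last row of the table.

## Conclusion

Answering a query from only the datasets it names has a privacy cost that no shared secret removes. Approximate degree determines this cost at key level, and window degree determines it at element level. To do better, a system must carry data-dependent state between queries or consult datasets outside the query.

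The lower bounds extend to larger key domains, as bounds on additive error in counts, by restricting the inputs to $n$ keys. The upper bounds assume a known domain. Two questions remain open: the exact key-level exponent under pure differential privacy, and the dependence on $\varepsilon$ at element level.

## A Proofs: Preliminaries

**Proof of Lemma 3.2.** The case $d=0$ is immediate. Otherwise let $b=\lfloor W/d\rfloor$, so that $W/b\le2d$. Newton's formula gives

$$P(y)=\sum_{j\le d}\Delta_b^jP(0)\binom{y/b}{j},\qquad |\Delta_b^jP(0)|\le2^{j+1}.$$

As a polynomial in $y/W$, the binomial has coefficients whose absolute values sum to at most $(3d)^j/j!$. The total is at most $2\sum_j(6d)^j/j!\le2e^{6d}$. ∎

**Proof of Lemma 3.3.** The answer to $S$ depends on $z$ only through $z|_S$. The seed, the index $J$, and the other rows are independent of $z$. This proves the first claim.

Let $v_j$ be the expected answer when the first $j$ rows come from $\nu_1$ and the rest from $\nu_0$. Then

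$$\mathbb E_{\nu_1}h_S-\mathbb E_{\nu_0}h_S=\frac1n\sum_{j=1}^n(v_j-v_{j-1})=\frac{v_n-v_0}n .$$

Accuracy gives $v_n-v_0\ge2(\alpha+\gamma)-2\alpha=2\gamma$. ∎

## B Proofs: Key-Level Privacy

**Proof of Theorem 4.1.** Identify frequencies with $\mathbb Z_q$. By duality, some $\mu_0,\mu_1$ on $\mathbb Z_q^k$ have the same marginals on every $d-1$ coordinates and satisfy $\mathbb E_{\mu_1}f-\mathbb E_{\mu_0}f\ge2(\alpha+\gamma)$. Put $\psi=(\mu_1-\mu_0)/2$.

*The instance.* Use $kmq$ datasets, indexed lexicographically by $[k]\times[m]\times\mathbb Z_q$, and leave the others empty. For $\ell\in[m]^k$ and $u\in\mathbb Z_q^k$, let query $(\ell,u)$ be $\{(i,\ell_i,u_i):i\in[k]\}$.

To draw a row from $\nu_b$, draw $y\sim\mu_b$ and use frequency $y_i$ in every dataset with first index $i$. Its restriction to each query is $y$. By Lemma 3.3,

$$\sum_y\psi(y)\,h_{(\ell,u)}(y)\ge\gamma/n\quad\text{for all }\ell,u. \tag{2}$$

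For uniform $\zeta\in\mathbb Z_q^{k\times m}$, the planted row $z_\zeta$ has frequency $\zeta_{i,l}+v \bmod q$ in dataset $(i,l,v)$. Its restriction to $(\ell,u)$ is $\zeta_\ell+u$, where $\zeta_\ell=(\zeta_{i,\ell_i})_{i}$.

*The attack.* Given $\zeta$, draw a uniform bit $b$, a vector $y\sim\mu_b$, and a uniform $\ell$. Record $(2b-1)\,a(\ell,y-\zeta_\ell)$. Let $\hat Z\in[-1,1]$ be the average of $Q$ independent repetitions. Given $\zeta$ and $a$, its variance is at most $1/Q$ and its mean is

$$Z=\mathbb E_\ell\sum_y\psi(y)\,a(\ell,y-\zeta_\ell).$$

For $Q=\infty$, take $\hat Z=Z$. Write $\mathbb E_1$ for expectation when $a=a[z_\zeta]$, and $\mathbb E_0$ when $a=a[0]$. Both include the choice of $\zeta$.

*With the planted row.* Given $\zeta,\ell,y$, the expected answer is $h_{(\ell,u)}(y)$ with $u=y-\zeta_\ell$. For fixed $\ell,y$, this $u$ is uniform. So (2) gives $\mathbb E_1\hat Z\ge\gamma/n$.

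*Without it.* Now $a$ is independent of $\zeta$, and we may fix it. With $\omega=e^{2\pi\mathrm i/q}$, expand $a(\ell,u)=\sum_{\phi\in\mathbb Z_q^k}\hat a_\ell(\phi)\,\omega^{\phi\cdot u}$. Then

$$Z=\sum_\phi\tilde\psi(\phi)\,\mathbb E_\ell\big[\hat a_\ell(\phi)\,\omega^{-\phi\cdot\zeta_\ell}\big],\qquad\tilde\psi(\phi)=\sum_y\psi(y)\,\omega^{\phi\cdot y}.$$

Let $T$ denote the support of $\phi$. We have $|\tilde\psi(\phi)|\le1$, and the matching marginals give $\tilde\psi(\phi)=0$ when $|T|<d$.

The character $\zeta\mapsto\omega^{-\phi\cdot\zeta_\ell}$ determines, and is determined by, the pair $(\phi,\ell_T)$. Its coefficient in $Z$ is $\tilde\psi(\phi)\,m^{-|T|}\,\mathbb E[\hat a_\ell(\phi)\mid\ell_T]$. The constant character has coefficient zero. By Parseval's identity and Jensen's inequality,

$$\mathbb E_\zeta Z^2\le\sum_{\phi:|T|\ge d}m^{-|T|}\,\mathbb E_\ell|\hat a_\ell(\phi)|^2\le m^{-d}.$$

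Hence $\mathbb E_0\hat Z=0$ and $\mathbb E_0|\hat Z|\le\sqrt{m^{-d}+1/Q}$.

*Privacy.* For each $\zeta$, apply privacy to the tests that accept with probability $\hat Z_+$ and $\hat Z_-$, the positive and negative parts of $\hat Z$. Averaging over $\zeta$ gives

$$\frac\gamma n\le\mathbb E_1\hat Z\le e^\varepsilon\,\mathbb E_0\hat Z_+-e^{-\varepsilon}\,\mathbb E_0\hat Z_-+2\delta=\sinh(\varepsilon)\,\mathbb E_0|\hat Z|+2\delta. \qquad ∎$$

**Proof of Theorem 4.2.** The lower bound follows from Theorem 4.1, since $m\ge t/(2kq)$ and $\sinh\varepsilon\le2\varepsilon$. For the upper bound, use the best of three schemes. In each, the seed contains all the randomness.

1. Write a best approximation of $f$ as $\sum_{|T|=d}f_T(y_T)$. For every $T$ and every $d$-subset $U\subseteq[t]$, add Gaussian noise to $\frac1n\sum_xf_T(w_x|_U)$. The joint sensitivity is $O(t^{d/2}/n)$. The answer to $S$ is a sum of $\binom kd$ of these values, all with $U\subseteq S$. Its error is at most $\mathrm{err}_d(f)+O(t^{d/2}\sqrt{\log(1/\delta)}/(\varepsilon n))$.
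2. Add independent Gaussian noise to each $F_S$. Any $Q$ of these statistics have joint sensitivity at most $\sqrt Q/n$.
3. Answer exactly on a secret uniform sample of $\lceil\alpha^{-2}\rceil$ keys. This is $\alpha$-accurate and $(0,\lceil\alpha^{-2}\rceil/n)$-private. ∎

**Proof of Theorem 4.3.** Let $f(y)=g(\sum_iy_i)$. Averaging a degree-$(d-1)$ approximation of $f$ over permutations gives a univariate approximation of $g$ with no larger degree or error. Thus $\mathrm{err}_{d-1}(f)\ge\alpha+\gamma$, and Theorem 4.1 gives part 1. The distributions $\mu_b$ may be taken symmetric, so the attack can sample them efficiently.

For part 2, use Lemma 3.2 to write the approximating polynomial as $\sum_jc_j(w/k)^j$. Add Gaussian noise to the tensors

$$M_j=\frac1n\sum_x(w_x/\sqrt t)^{\otimes j},\qquad 0\le j\le d.$$

Their joint sensitivity is at most $2\sqrt{d+1}/n$. With $\tilde M_j$ the noisy tensors, answer

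$$\sum_jc_j\big\langle\tilde M_j,(\sqrt t\,\mathbf 1_S/k)^{\otimes j}\big\rangle .$$

This reads only entries indexed within $S$, so the scheme is coordinated. Its bias is at most $\alpha-\gamma$. Since $\|\sqrt t\,\mathbf 1_S/k\|_2\le\sqrt{t/k}$, its standard deviation is at most $2e^{6d}(t/k)^{d/2}$ times that of one noise entry. This is at most $\gamma$ for the stated $n$. ∎

## C Proofs: The Element-Level Lower Bound

### C.1 Small Differences Imply a Polynomial Approximation

**Lemma C.1.** Let $d,b\ge1$ and $H:\{0,\dots,3db\}\to\mathbb R$. Suppose $|\Delta_{b_1}\cdots\Delta_{b_d}H(w)|\le\theta$ whenever $0\le b_j\le b$, $w\ge0$, and $w+\sum_jb_j\le3db$. Then $H$ is within $22^d\theta$ of a polynomial of degree less than $d$ on $\{0,\dots,db\}$.

*Proof.* Let $\mathsf TH(w)=\frac1b\sum_{r=0}^{b-1}H(w+r)$. Then $I-\mathsf T=-\frac1b\sum_{r<b}\Delta_r$ and $\Delta_1\mathsf T=\Delta_b/b$. These operators commute. Expand

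$$H=\big(\mathsf T+(I-\mathsf T)\big)^{2d-1}H=H_1+H_2,$$

where $H_1$ collects the terms with at least $d$ factors $\mathsf T$, and $H_2$ those with at least $d$ factors $I-\mathsf T$.

The binomial coefficients in each part sum to $4^{d-1}$. In each term, the remaining $d-1$ factors increase the uniform norm by a factor of at most $2^{d-1}$. Therefore

$$|H_2(w)|\le8^{d-1}\theta\quad(0\le w\le db),\qquad|\Delta_1^dH_1(w)|\le8^{d-1}b^{-d}\theta\quad(0\le w\le db-d).$$

These expressions evaluate $H$ only within $\{0,\dots,3db\}$.

Let $P(w)=\sum_{j<d}\binom wj\Delta_1^jH_1(0)$. The discrete Taylor formula gives

$$H_1(w)-P(w)=\sum_{v=0}^{w-d}\binom{w-v-1}{d-1}\Delta_1^dH_1(v).$$

For $w\le db$, the coefficients sum to $\binom wd\le(eb)^d$. Hence $|H-P|\le8^{d-1}(1+e^d)\theta\le22^d\theta$. ∎

### C.2 The Instance

Let $\kappa=e^{2\varepsilon}$ and $\Gamma=44^{1/\beta}$. Choose an integer $M$ so large that $\Lambda=\sqrt M/\kappa$ is at least $5$ and $\rho=2/(\Lambda-1)$ satisfies $44\rho\le1/\Gamma$. Let $c\le1/(28M)$ and $D=D_{\alpha+\gamma}(g,ck)$.

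Fix $1\le d<D$ and let $W=\lfloor\sqrt{ckd}\rfloor$. On some window $\{u,\dots,u+W\}$, no polynomial of degree at most $d$ is within $\alpha+\gamma$ of $g$. In particular $W>d$. By duality, some $\mu_0,\mu_1$ on $\{0,\dots,W\}$ have equal moments up to order $d$ and satisfy

$$\mathbb E_{\mu_1}g(u+w)-\mathbb E_{\mu_0}g(u+w)\ge2(\alpha+\gamma).$$

Set $b=\lceil W/d\rceil\le2W/d$, $K=3db$, and $m=Mb$. Use one *base* dataset and datasets indexed by $[K]\times[m]\times\{\pm1\}$. Their number is

$$1+6Mdb^2\le28MW^2/d\le k .$$

All other datasets are empty, and every row below has frequency $u$ in the base dataset.

For $s\in\{\pm1\}^{K\times m}$, the query $S(s)$ consists of the base dataset and all $(i,l,s_{i,l})$. Thus it takes one dataset from each pair $(i,l,\pm1)$. We call $s_i\in\{\pm1\}^m$ the $i$th *table*.

For $Y\subseteq[K]$ and $p\in[m]^K$, the row $z(Y,p)$ has one element in each of $(i,p_i,+1)$ and $(i,p_i,-1)$ for $i\in Y$, and no other elements outside the base. Its total frequency in every $S(s)$ is $u+|Y|$.

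To draw a row from $\nu_j$, $j\in\{0,1\}$, draw $|Y|\sim\mu_j$, then a uniform $Y$ of that size and a uniform $p$. Apply Lemma 3.3 to these distributions. For $0\le w\le K$, define

$$H(w)=\mathbb E\,h_{S(s)}\big(z(Y,p)|_{S(s)}\big),$$

where $s$, $p$, and the set $Y$ of size $w$ are independent and uniform. Then

$$\mathbb E_{\mu_1}H-\mathbb E_{\mu_0}H\ge2\gamma/n. \tag{3}$$

### C.3 Privacy Forces Small Differences

**Lemma C.2.** If $0\le b_j\le b$, $w\ge0$, and $w+\sum_jb_j\le K$, then

$$|\Delta_{b_1}\cdots\Delta_{b_d}H(w)|\le2^d\big(\rho^d+20\kappa b\delta\big).$$

*Proof.* Fix disjoint sets $B_0,B_1,\dots,B_d\subseteq[K]$ of sizes $w,b_1,\dots,b_d$, and let $B=B_1\cup\dots\cup B_d$. Draw uniform $p\in[m]^K$ and $\sigma\in\{\pm1\}^K$.

For $i\in B_0$, the planted row $z^*$ has an element in both datasets $(i,p_i,\pm1)$. For $i\in B$, it has an element only in $(i,p_i,\sigma_i)$. It has no other elements outside the base. Let $G(s)=a[z^*](S(s))$, a random function with values in $[0,1]$.

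For a function $V$ of the tables, let $\|V\|$ be its $L_2$ norm under the uniform distribution. Let $\mathsf A_iV$ be its average over the table $s_i$, and define

$$\mathsf C_{i,l}V=\mathsf A_i(s_{i,l}V),\qquad\mathsf R_i^\pm=\mathsf A_i\pm\sigma_i\mathsf C_{i,p_i},\qquad\mathsf L_j=\frac12\Big(\prod_{i\in B_j}\mathsf R_i^+-\prod_{i\in B_j}\mathsf R_i^-\Big).$$

The operator $\mathsf R_i^\pm$ averages over $s_i$ conditioned on $s_{i,p_i}=\pm\sigma_i$. The sign $+$ puts the $i$th planted element inside the query, and the sign $-$ puts it outside.

*Step 1: Reduction to a norm bound.* Expand $\mathsf L_d\cdots\mathsf L_1G$ into $2^d$ terms, one for each choice of block signs. In a given term, $z^*|_{S(s)}=z(Y,p)|_{S(s)}$, where $Y$ is the union of $B_0$ and the blocks with sign $+$.

By Lemma 3.3, the expected answer given $p,\sigma,s$ is $h_{S(s)}(z(Y,p)|_{S(s)})$. After averaging over $\sigma$, the pair $(p,s)$ is uniform. If the sets $B_0,\dots,B_d$ are chosen uniformly, then $Y$ is also uniform among sets of its size.

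So the mean value of $\mathsf L_d\cdots\mathsf L_1G$, averaged over all these choices, is $2^{-d}\Delta_{b_1}\cdots\Delta_{b_d}H(w)$. It suffices to prove, for fixed sets, that

$$\mathbb E\|\mathsf L_d\cdots\mathsf L_1G\|\le\rho^d+20\kappa b\delta. \tag{4}$$

*Step 2: One element.* Let $V$ be obtained from $G$ by operators $\mathsf L$ and $\mathsf R^\pm$ acting on disjoint sets of tables. Let $I\subseteq B$ index these tables, and let $i\in B\setminus I$. Put $N=(\sum_l\|\mathsf C_{i,l}V\|^2)^{1/2}$ and $\eta=4\kappa\delta$. We claim that

$$\mathbb E\|\mathsf C_{i,p_i}V\|\le\frac{\kappa}{\sqrt m}\,\mathbb EN+\eta. \tag{5}$$

Given $(p,\sigma)_I$, the quantity $\varphi_l(a)=\|\mathsf C_{i,l}V\|$ is a function of the answers with values in $[0,1]$. We first construct a test that accepts with probability within $\delta$ of $\varphi_l(a)$. For $\delta=0$, the test reads all answers.

For $\delta>0$, observe that each value of $\mathsf C_{i,l}V$ is the expectation of a random sign times one answer, where the sign and the query are easy to sample. Hence $\varphi_l^2$ is the expected product of two independent such samples at a common uniform point. Average $\lceil\delta^{-4}\rceil$ independent products, clip to $[0,1]$, and accept with probability equal to the square root. The clipped average has expected error at most $\delta^2$, so its square root has expected error at most $\delta$.

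Let $z^{**}$ be $z^*$ with $(p_i,\sigma_i)$ replaced by an independent copy. The two rows differ by at most two elements. Condition on both rows, apply privacy twice to the test for $\varphi_{p_i}$, and average. This gives

$$\mathbb E\,\varphi_{p_i}(a[z^*])\le\kappa\,\mathbb E\,\varphi_{p_i}(a[z^{**}])+(1+e^\varepsilon)\delta+(1+\kappa)\delta .$$

The pair $(a[z^{**}],(p,\sigma)_I)$ is independent of $p_i$ and has the same law as $(a[z^*],(p,\sigma)_I)$. The expectation on the right therefore equals $\frac1m\sum_l\mathbb E\|\mathsf C_{i,l}V\|$, which is at most $\mathbb EN/\sqrt m$. This proves (5).

*Step 3: One block.* Fix $j$ and a sign, and list $B_j=\{i_1,\dots,i_{b_j}\}$. Put

$$V_0=\mathsf L_{j-1}\cdots\mathsf L_1G,\qquad V_r=\mathsf R_{i_r}^\pm V_{r-1},\qquad x_r=\mathbb E\|\mathsf C_{i_r,p_{i_r}}V_{r-1}\|.$$

Let $N_r$ be the quantity $N$ for $V_{r-1}$ and $i_r$. Bessel's inequality gives $\|\mathsf A_{i_r}V_{r-1}\|^2+N_r^2\le\|V_{r-1}\|^2$. By Cauchy–Schwarz,

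$$\|\mathsf A_{i_r}V_{r-1}\|+N_r/\sqrt b\le\sqrt{1+1/b}\,\|V_{r-1}\|.$$

Since $m=\kappa^2\Lambda^2b$, inequality (5) says that $\Lambda x_r\le\mathbb EN_r/\sqrt b+\Lambda\eta$. The triangle inequality gives $\mathbb E\|V_r\|\le\mathbb E\|\mathsf A_{i_r}V_{r-1}\|+x_r$. Combining the three bounds,

$$\mathbb E\|V_r\|+(\Lambda-1)x_r\le\sqrt{1+1/b}\;\mathbb E\|V_{r-1}\|+\Lambda\eta .$$

Thus the potential $\Psi_r=\mathbb E\|V_r\|+(\Lambda-1)\sum_{r'\le r}x_{r'}$ satisfies $\Psi_r\le\sqrt{1+1/b}\,\Psi_{r-1}+\Lambda\eta$. There are at most $b$ steps and $(1+1/b)^{b/2}<2$, so

$$\sum_rx_r\le\rho\big(\mathbb E\|V_0\|+b\Lambda\eta\big).$$

Let $\bar V$ be the average of $V_0$ over all tables in $B_j$. Then

$$V_{b_j}-\bar V=\sum_r\mathsf A_{i_{b_j}}\cdots\mathsf A_{i_{r+1}}\big(V_r-\mathsf A_{i_r}V_{r-1}\big).$$

Averaging does not increase the norm, so $\mathbb E\|V_{b_j}-\bar V\|\le\sum_rx_r$. The function $\bar V$ is the same for both signs and cancels in $\mathsf L_jV_0$. Hence

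$$\mathbb E\|\mathsf L_jV_0\|\le\rho\,\mathbb E\|V_0\|+\rho\Lambda b\eta .$$

*Step 4: All blocks.* We have $\|G\|\le1$, $\rho\le1/2$, and $\rho\Lambda\le5/2$. Iterating over $j$ gives the bound $\rho^d+5b\eta$, which is (4). ∎

### C.4 Proof of Theorem 5.2, Part 1

We have $W\le db$ and $b\le k$. By Lemmas C.1 and C.2, $H$ is within $44^d(\rho^d+20\kappa k\delta)$ of a polynomial of degree less than $d$ on $\{0,\dots,W\}$. That polynomial has the same expectation under $\mu_0$ and $\mu_1$. With (3), we obtain

$$\frac\gamma n\le\Gamma^{-d}+20\kappa\,\Gamma^{\beta d}\,k\delta .$$

This holds for every $1\le d<D$, and trivially for $d=0$.

If $k\delta\ge1$, the theorem is immediate because $c\le1$. Otherwise take $d=\min\{D-1,\lfloor\log_\Gamma(1/(k\delta))\rfloor\}$, with $d=D-1$ when $\delta=0$. Then

$$\frac\gamma n\le(\Gamma+20\kappa)\max\big\{2^{-D},(k\delta)^{1-\beta}\big\}.$$

The choice $c=\min\{1/(28M),\ \gamma/(\Gamma+20\kappa)\}$ completes the proof. ∎

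## D Proofs: The Composable Private Sample

**Proof of Theorem 5.2, part 2.** For every choice of the sample, one element changes at most two released counts, each by one. Each count is $(\varepsilon/2,0)$-private, so the sketches are jointly $(\varepsilon,0)$-private.

Direct calculation shows that $\mathsf U$ maps the mass function of $\xi$ to the point mass at zero. Thus $\mathbb E(\mathsf UP)(w+\xi)=P(w)$ for every function $P$ of polynomial growth. Also, for small $|\lambda|$,

$$\mathbb Ee^{\lambda\xi}=\big(1-\chi(2\cosh\lambda-2)\big)^{-1}=e^{O(\lambda^2)}.$$

Fix a key with merged frequency $w$. Write $Y=w+N$ and $Y'=w+N'$, where $N,N'$ are independent sums of $|S|\le k$ copies of $\xi$. We show that

$$|\mathbb EX-g(w)|\le\alpha-\gamma/2,\qquad\mathbb EX^2\le v:=\max\{16e^{18d},(1+4\chi)^{2d}\}. \tag{6}$$

If $d\ge k$, then $X$ is unbiased and $|X|\le(1+4\chi)^k$, so (6) holds.

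Suppose $d<k$. For $C\ge16$ we have $W\ge4d$. Put $\lambda=d/W$, so that $\lambda\le2/\sqrt C$ and $k\lambda^2\le4d/C$.

Choose $R\ge2$, depending only on $\gamma$, such that $6e^{8j-(R-1)j/4}\le\gamma/2$ for all $j\ge1$. For all sufficiently large $C$, depending only on $\varepsilon$ and $R$,

$$\big(1+\chi(2\cosh\lambda-2)\big)^k\le e^d,\qquad\mathbb Ee^{R\lambda|N|}\le2e^d .$$

The choice of $u$ ensures that $|w-u|\le|N|+W$. It also ensures that $u\le w\le u+W$ whenever $|N|\le W/4$.

*Second moment.* For $j\le d$ we have $W^{-j}\le\lambda^j/j!$. By Lemma 3.2, the Taylor coefficients of $y\mapsto P_u(u+y)$ are therefore bounded in absolute value by those of $2e^{6d}e^{\lambda y}$.

On polynomials, $\mathsf U=I-\chi(2\cosh\partial-2)$, where $\partial$ is differentiation. As a power series in $\partial$, it is dominated coefficientwise by $I+\chi(2\cosh\partial-2)$. The latter multiplies $e^{\lambda y}$ by $1+\chi(2\cosh\lambda-2)$. Hence

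$$|X|\le2e^{7d}e^{\lambda|Y'-u|}\le2e^{8d}e^{\lambda(|N|+|N'|)},$$

which gives $\mathbb EX^2\le16e^{18d}$.

*Bias.* We have $\mathbb E[X\mid Y]=P_u(w)$. When $|N|\le W/4$, this is within $\alpha-\gamma$ of $g(w)$. In every case, the coefficient bound gives $|P_u(w)-g(w)|\le3e^{7d}e^{\lambda|N|}$. The event $|N|>W/4$ therefore contributes at most

$$3e^{7d}\,e^{-(R-1)d/4}\,\mathbb Ee^{R\lambda|N|}\le\gamma/2$$

to the bias. This proves (6).

The sample is uniform without replacement, and the noise is independent across keys. So the average of the $n_0$ estimates has bias at most $\alpha-\gamma/2$ and variance at most $v/n_0$. For $C$ large enough, $n_0\ge e^{Cd}\ge4v/\gamma^2$, and the expected absolute error is at most $\alpha$. ∎
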